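\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{Nearly optimal rates for unconstrained optimization based on conic models with bounded horizon vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study functions with Hessian bounded by $L$ that agree to second order, at every point, with a conic model whose matrix is positive semidefinite and whose horizon vector has norm at most $A$. Suppose that a minimizer lies within distance $R$ of the starting point, and let $K=LR^2/\varepsilon$ be large. We prove that the dimension-free number of evaluations needed to come within $\varepsilon$ of the minimum value is $\min\{e^{AR}\sqrt K,K\}$, up to powers of $\log K$, for every $A\ge0$. The exponential factor is therefore unavoidable. For two other tasks the cost of the horizon is polynomial. It multiplies the convex complexity by $(1+AR)^{3/2}$ for finding a gradient of norm at most $\varepsilon$, and by $1+AR$ for halving the gap of a $\mu$-strongly quasiconvex function. These factors are sharp up to logarithms when $AR\le(LR/\varepsilon)^{1/9}$ and $AR\le(L/\mu)^{1/10}$, respectively. The upper bounds are attained by deterministic first-order methods. The lower bounds hold in high dimension for randomized methods, even with exact Hessians.
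\end{abstract}

\section{Introduction}

This paper concerns the worst-case cost of solving
\begin{equation}
\min_{x\in R^n} f(x),
\end{equation}
where $f$ is twice continuously differentiable. We write $g=\nabla f$, and $\|\cdot\|$ is the Euclidean norm.

Trust region methods usually approximate $f$ by a quadratic \cite{CGT}. Davidon \cite{Dav} introduced the conic model
\begin{equation}\label{model}
m(s)=f(x)+\frac{g(x)^Ts}{1-a^Ts}+\frac{s^TBs}{2(1-a^Ts)^2},
\end{equation}
in which $a$ is called the horizon vector. Sorensen \cite{Sor} proved local superlinear convergence of a related quasi-Newton method. Di and Sun \cite{DS} and Ni \cite{Ni} developed the trust region subproblem for \eqref{model}, and Zhu, Ni and Dang \cite{ZND} proposed to solve it by an alternating direction search. The analysis in \cite{ZND} assumes bounded horizon vectors and positive definite matrices. It leaves open the semidefinite case and the rate of convergence.

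Quadratic models with positive semidefinite matrices are exact to second order precisely on convex functions, and for these the best possible rate is known \cite{NY,Nes83}. We ask the corresponding question for conic models. The Hessian of \eqref{model} at $s=0$ is $B+ag^T+ga^T$, which leads to the following class.

\medskip\noindent\textbf{Assumption 1.1.} We have $\|\nabla^2f\|\le L$ on $R^n$, and $f$ has a minimizer $x_*$ with $\|x_0-x_*\|\le R$. For each $x$ there is a vector $a$ such that
\begin{equation}\label{conic}
\|a\|\le A,\qquad B=\nabla^2f(x)-ag(x)^T-g(x)a^T\succeq0 .
\end{equation}

\medskip
The vector $a$ may depend on $x$ arbitrarily, and a method is not told what it is. The case $A=0$ is convexity. We shall see that \eqref{conic} implies quasiconvexity. Conversely, at a point where $\nabla^2f$ is positive definite on $g^\perp$, the choice $a=-\lambda g$ makes $B$ positive definite for large $\lambda$. For example, $\log(1+\|Mx-d\|^2)$ satisfies \eqref{conic} with $a=-g/2$ and $A=\|M\|/2$.

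We call $f$ $\mu$-strongly quasiconvex if
\begin{equation}\label{sqc}
f(y)\le f(x)\ \Longrightarrow\ g(x)^T(y-x)\le-\frac\mu2\|y-x\|^2 .
\end{equation}
This is the differentiable form of Polyak's notion; see \cite[Theorem 3]{LMV}.

The \emph{complexity} $\mathcal N$ of a task is the least number of evaluations of $(f,g)$ with which some method, possibly randomized, succeeds with probability at least $1/2$ on every admissible problem in every dimension. The method knows $L,R,A$ and, when relevant, $\mu$. Throughout, $f_*=f(x_*)$, the letters $c,C$ denote positive absolute constants, and
\[
\Gamma=AR .
\]

\begin{theorem}\label{main}
Consider the following tasks under Assumption 1.1.
\begin{enumerate}
\item[(a)] Find $x$ with $f(x)-f_*\le\varepsilon$. Here $K=LR^2/\varepsilon$, $\Gamma\ge0$ is arbitrary, and
\[
\mathcal M=\min\{e^{\Gamma}\sqrt K,\ K\}.
\]
\item[(b)] Find $x$ with $\|g(x)\|\le\varepsilon$. Here $K=LR/\varepsilon$, $\Gamma\le K^{1/9}$, and
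\[
\mathcal M=(1+\Gamma)^{3/2}\sqrt K .
\]
\item[(c)] Assuming also \eqref{sqc}, find $x$ with $f(x)-f_*\le\frac12(f(x_0)-f_*)$. Here $K=L/\mu$, $\Gamma\le K^{1/10}$, and
\[
\mathcal M=(1+\Gamma)\sqrt K .
\]
\end{enumerate}
In each case, if $K$ exceeds an absolute constant, then
\[
c\,\mathcal M/\log^8K\ \le\ \mathcal N\ \le\ C\mathcal M\log^3K .
\]
The upper bounds are attained deterministically. The lower bounds hold in dimension polynomial in $K$, even if each evaluation also returns $\nabla^2f$.
\end{theorem}

Part (a) joins the accelerated convex bound $\sqrt K$ to Nesterov's bound $K$ for quasiconvex functions \cite{Nes84}. It shows that the transition is complete, up to logarithms, at $\Gamma=\frac12\log K$.

The closest earlier upper bound known to us is that of Hinder, Sidford and Sohoni \cite{HSS}. If $g(x)^T(x-x_*)\ge\gamma(f(x)-f_*)$, their method needs about $\sqrt K/\gamma$ evaluations, which is optimal for deterministic methods on that class. At distance $R$, condition \eqref{conic} only gives $1/\gamma\approx e^{2\Gamma}$, up to a factor of order $1+\Gamma$. Part (a) halves this exponent and shows that it cannot be reduced further. Hermant et al.\ \cite{HADR} study acceleration for such quasar-convex functions under a lower curvature bound. Mart\'inez-Rubio \cite{MR} uses an inequality like our Lemma \ref{basic} for geodesically convex functions on spaces of constant curvature, where the geometry is known to the method. Under \eqref{sqc} alone, Lara, Marcavillaca and Vuong \cite{LMV} prove linear convergence of the gradient method, with $O((L/\mu)^2)$ steps per halving of the distance.

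The paper is arranged as follows. Section 2 treats a regularized subproblem in a region of radius at most of order $1/A$. Section 3 gives the complete algorithm and proves the upper bounds. Section 4 constructs test functions that prove the lower bounds, and Section 5 concludes.

\section{A simple method for the subproblem}

We first record what the conic condition says along a line.

\begin{lemma}\label{basic}
Suppose that \eqref{conic} holds. Let $d=\|y-x\|$ and $\sigma=g(x)^T(y-x)$. Then
\begin{equation}\label{two}
f(y)-f(x)\ge\begin{cases}e^{-2Ad}\sigma,&\text{if }\sigma\ge0,\\ e^{2Ad}\sigma,&\text{if }\sigma\le0.\end{cases}
\end{equation}
In particular, $f(y)<f(x)$ implies $\sigma<0$, and $f$ is quasiconvex. For any minimizer $x_*$,
\begin{equation}\label{star}
g(x)^T(x-x_*)\ge e^{-2A\|x-x_*\|}(f(x)-f_*).
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(t)=g(x+t(y-x))^T(y-x)$. By \eqref{conic}, $\psi'\ge-2Ad|\psi|$. Comparison with the corresponding differential equation gives $\psi(t)\ge\sigma e^{-2Adt}$ if $\sigma\ge0$, and $\psi(t)\ge\sigma e^{2Adt}$ if $\sigma\le0$. Integration over $[0,1]$ proves \eqref{two}. Taking $y=x_*$ gives \eqref{star}. At an interior maximizer of $f$ on a segment we have $\sigma=0$, so the value there does not exceed the endpoint values. Thus $f$ is quasiconvex.
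\end{proof}

In the rest of this section and the next, Assumption 1.1 holds. Fix the current iterate $x_k$, and for $\eta>0$ put
\[
r=\frac{R}{400(1+\Gamma)},\qquad \Omega=\{x:\|x-x_k\|\le25r\},\qquad \Phi(x)=f(x)+\frac\eta2\|x-x_k\|^2 .
\]
The function $\Phi$ need not be convex. The next lemma replaces convexity in the trust region $\Omega$, however small $\eta$ is.

\begin{lemma}\label{quasar}
If $x,y\in\Omega$ and $\Phi(y)\le\Phi(x)$, then
\[
\nabla\Phi(x)^T(x-y)\ge\frac12(\Phi(x)-\Phi(y))+\frac\eta8\|x-y\|^2 .
\]
\end{lemma}

\begin{proof}
Denote the left side by $I$, and let $d,\sigma$ be as in Lemma \ref{basic}. Since $Ar\le1/400$ and $d\le50r$, we have $e^{2Ad}-1\le4Ad\le1/2$. Hence \eqref{two} gives $f(y)-f(x)\ge\sigma-4Ad|\sigma|$, that is,
\[
I+4Ad|\sigma|\ge\Phi(x)-\Phi(y)+\eta d^2/2 .
\]
Also $|\sigma|\le|I|+25\eta rd$. Therefore
\[
I+|I|/2\ge\Phi(x)-\Phi(y)+\eta d^2/4\ge0 .
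\]
This forces $I\ge0$, and the lemma follows.
\end{proof}

We minimize $\Phi$ by an accelerated method with a search on a segment, following the idea of \cite{HSS}. The parameter $\eta$ is halved until the step becomes long or a given bound $\bar\eta>0$ is reached.

\medskip\noindent\textbf{Algorithm 2.1}

Step 0. Set $y=x_k$. Let $\eta$ be the least of $\bar\eta,2\bar\eta,4\bar\eta,\dots$ with $\|g(x_k)\|\le3\eta r$.

Step 1. Set $v=y$, $L'=L+\eta$, $\beta=\sqrt{\eta/(4L')}$ and $\nu=\eta^2r^2/(128L')$.

Step 2. Let $\psi(t)=\Phi(y+t(v-y))$. If $\psi(1)\le\psi(0)$, set $x=v$. Otherwise bisect $[t_1,t_2]=[0,1]$, keeping $\psi(t_1)\le\psi(0)<\psi(t_2)$, until $L'\|v-y\|^2(t_2-t_1)\le\nu$, and set $x=y+t_1(v-y)$.

Step 3. Compute $d=\nabla\Phi(x)$. If $\|d\|>\eta r/4$, set
\[
y=x-d/L',\qquad v=(1-\beta)v+\beta x-4\beta d/\eta,
\]
and go to Step 2.

Step 4. If $\|x-x_k\|\ge r$ or $\eta=\bar\eta$, return $\hat x_k=x$. Otherwise set $y=x$, halve $\eta$, and go to Step 1.

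\begin{theorem}\label{sub}
Algorithm 2.1 spends $O((1+\sqrt{L/\eta})\log^2(2+L/\eta))$ evaluations on each value of $\eta$. Its output satisfies $\|\hat x_k-x_k\|\le9r$. Moreover, with $\hat g_k=g(\hat x_k)$, either
\begin{equation}\label{long}
\hat g_k^T(x_k-\hat x_k)\ge\tfrac35r\|\hat g_k\|,
\end{equation}
or
\begin{equation}\label{short}
\|\hat g_k\|\le\tfrac54\bar\eta r\quad\text{and}\quad \hat g_k^T(x_k-\hat x_k)\ge-\tfrac14\bar\eta r^2 .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that Step 1 is entered with a point $y_0$ such that
\begin{equation}\label{entry}
\|y_0-x_k\|\le r,\qquad \|g(y_0)\|\le3\eta r .
\end{equation}
This is true at the first entry. For $x\in\Omega$ and $t=\|x-x_k\|$, Lemma \ref{basic} gives $f(x)-f(y_0)\ge-4\eta r(t+r)$. Hence
\begin{equation}\label{shell}
\Phi(x)-\Phi(y_0)\ge\frac\eta2(t-9r)(t+r)\ge-\frac{25}2\eta r^2 .
\end{equation}
Let $y_*$ minimize $\Phi$ on $\Omega$, so that $\|y_*-x_k\|\le9r$. Define
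\[
V=\Phi(y)-\Phi(y_*)+\frac\eta8\|v-y_*\|^2 .
\]
Initially $V\le25\eta r^2$.

If bisection is used in Step 2, then $\psi'$ is positive somewhere in $(t_1,t_2)$, so $\psi'(t_1)\ge-\nu$. Thus in both cases
\begin{equation}\label{ls}
\Phi(x)\le\Phi(y),\qquad d^T(v-x)\ge-\nu .
\end{equation}

Assume inductively that $y,v\in\Omega$ and $\Phi(y)\le\Phi(y_0)$, and write $y_+,v_+$ for the updates in Step 3. Then $x\in\Omega$, and \eqref{shell} gives $\|x-x_k\|\le9r$. On the segment from $x$ to $y_+$ we have $\Phi\le\Phi(x)$, so by \eqref{shell} this segment stays within $9r$ of $x_k$. In particular,
\begin{equation}\label{desc}
\Phi(y_*)\le\Phi(y_+)\le\Phi(x)-\|d\|^2/(2L').
\end{equation}
Expanding the square and using \eqref{ls}, we obtain
\[
\frac\eta8\|v_+-y_*\|^2\le(1-\beta)\frac\eta8\|v-y_*\|^2+\beta\frac\eta8\|x-y_*\|^2-\beta d^T(x-y_*)+\beta\nu+\frac{\|d\|^2}{2L'} .
\]
Together with \eqref{desc} and Lemma \ref{quasar}, this gives $V_+\le(1-\beta/2)V+\beta\nu$. After $j$ updates, therefore,
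\[
V\le25(1-\beta/2)^j\eta r^2+2\nu\le26\eta r^2 .
\]
It follows that $\|v_+-y_*\|\le15r$ and $v_+\in\Omega$, which completes the induction.

By \eqref{desc}, $\|d\|^2\le2L'V$. Since $4L'\nu=\eta^2r^2/32$, Step 4 is reached after $O(\beta^{-1}\log(2+L/\eta))$ updates. Each bisection uses $O(\log(2+L/\eta))$ evaluations. This proves the bound on the cost.

At Step 4 we have $\|g(x)+\eta(x-x_k)\|\le\eta r/4$. Put $t=\|x-x_k\|$.

(1) If $t\ge r$, then $g(x)^T(x_k-x)\ge\frac34\eta t^2$ and $\|g(x)\|\le\frac54\eta t$. This gives \eqref{long}.

(2) If $t<r$, then $\|g(x)\|\le\frac54\eta r$ and $g(x)^T(x_k-x)\ge-\frac14\eta r^2$. This gives \eqref{short} when $\eta=\bar\eta$. Otherwise it gives \eqref{entry} for $\eta/2$.
\end{proof}

\section{The algorithm and its convergence}

The gradient at the trial point defines a half-space containing $x_*$, and we move the center towards it. This follows the hybrid projection-proximal scheme of Solodov and Svaiter \cite{SS}. The use of subproblems on balls of a fixed radius is familiar in convex optimization \cite{Ball}.

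\medskip\noindent\textbf{Algorithm 3.1}

Step 0. Given $x_0$ and $\bar\eta>0$, set $J=\lfloor3R^2/r^2\rfloor+1$ and $k=0$.

Step 1. Compute $\hat x_k$ by Algorithm 2.1. If $\hat g_k=0$, stop.

Step 2. Set $x_{k+1}=x_k-\frac r2\hat g_k/\|\hat g_k\|$ and $k=k+1$. If $k<J$, go to Step 1.

\medskip
A stop in Step 1 gives a minimizer, by \eqref{star}, so we disregard that case.

\begin{theorem}\label{outer}
Algorithm 3.1 uses
\begin{equation}\label{cost}
O\Big((1+\Gamma)^2\big(1+\sqrt{L/\bar\eta}\big)\log^2(2+\Gamma+L/\bar\eta)\Big)
\end{equation}
evaluations. At each iteration, either $\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-r^2/3$, or
\begin{equation}\label{good}
\|\hat g_k\|\le\tfrac54\bar\eta r\quad\text{and}\quad\hat g_k^T(\hat x_k-x_*)\le\bar\eta r^2 .
\end{equation}
Consequently \eqref{good} holds for some $k<J$ with $\|x_k-x_*\|\le R$.
\end{theorem}

\begin{proof}
We have $J=O((1+\Gamma)^2)$ and $\|g(x_k)\|\le L(R+Jr)$. Each call of Algorithm 2.1 therefore uses $O(\log(2+\Gamma+L/\bar\eta))$ values of $\eta$. Summing the costs in Theorem \ref{sub} gives \eqref{cost}.

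If $\hat g_k^T(x_k-x_*)\ge\frac35r\|\hat g_k\|$, the squared distance decreases by at least $(\frac35-\frac14)r^2>r^2/3$. Otherwise \eqref{long} is false, because $\hat g_k^T(\hat x_k-x_*)\ge0$. Then \eqref{short} holds, and
\[
\hat g_k^T(\hat x_k-x_*)\le\tfrac35r\|\hat g_k\|+\tfrac14\bar\eta r^2\le\bar\eta r^2 .
\]
The last assertion follows from $Jr^2/3>R^2$.
\end{proof}

\begin{theorem}
The upper bounds in Theorem \ref{main} hold.
\end{theorem}

\begin{proof}
(a) Suppose first that $e^\Gamma\le\sqrt K$. Take $\bar\eta=\varepsilon e^{-2\Gamma-1}/r^2$, and return the trial point with the least value. The point supplied by Theorem \ref{outer} has $\|\hat x_k-x_*\|\le R+9r$. So \eqref{star} and \eqref{good} give $f(\hat x_k)-f_*\le\varepsilon$. The cost \eqref{cost} is $O(e^\Gamma\sqrt K\log^3K)$.

Otherwise use Nesterov's normalized gradient method \cite{Nes84} with step length $s=\sqrt{2\varepsilon/L}$. If $f(x)>f_*+\varepsilon$ and $u=g(x)/\|g(x)\|$, then $f(x_*+su)<f(x)$. Lemma \ref{basic} gives $u^T(x-x_*)>s$, so the step reduces $\|x-x_*\|^2$ by at least $s^2$. Hence $O(K)$ steps suffice.

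(b) Take $\bar\eta=4\varepsilon/(5r)$, and return the trial point with the least gradient norm. By \eqref{good} this norm is at most $\varepsilon$. The cost is $O((1+\Gamma)^{3/2}\sqrt K\log^2K)$ whenever $\Gamma\le K$.

(c) Take $\bar\eta=\mu R^2/(32r^2)$. Whenever \eqref{good} holds, \eqref{sqc} gives $\|\hat x_k-x_*\|\le R/4$, and so $\|x_{k+1}-x_*\|\le R/4+10r\le R/2$. All other iterations decrease the distance. Thus $\|x_J-x_*\|\le R/2$, at cost $O((1+\Gamma)\sqrt K\log^2K)$ whenever $\Gamma\le\sqrt K$.

By \eqref{sqc}, we may begin with the radius $R_0=\min\{R,2\|g(x_0)\|/\mu\}$. Then $f(x_0)-f_*\ge\mu^2R_0^2/(8L)$. After $j$ runs with halved radii, the gap is at most $4^{-j}LR_0^2/2$. Hence $O(\log K)$ runs suffice.
\end{proof}

\section{Worst-case test functions}

We use three standard devices: the chain of affine functions of \cite{NY}, local smoothing of a maximum \cite{GN}, and a random choice of coordinates \cite{WS}. The new element is a block in which the chain conceals a valley that steepens exponentially. A curved convex wall makes the block satisfy \eqref{conic}. Primes on a function of $x$ denote directional derivatives along a vector $v$, and $t_+=\max\{t,0\}$.

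Let $m\ge4$ and $1\le N\le m$ be integers. Let $p$ be the least integer with $2^p\ge4(m+2)$. For a list $t$ of at most $m+2$ numbers, define $S(t)$ by
\[
\sum_j(t_j-S(t))_+^p=1 .
\]
An entry is called \emph{active} if $t_j>S(t)$.

\begin{lemma}\label{smax}
The function $S$ is convex and $C^2$, and $\max_jt_j-1\le S(t)\le\max_jt_j$. If only one entry is active, then $S(t)=\max_jt_j-1$. Deleting entries does not increase $S$, and deleting entries smaller than $S(t)$ does not change $S$ near $t$. The gradient $\pi=\nabla S(t)$ is a probability vector supported on the active entries, and
\begin{equation}\label{var}
\sum_j\pi_j(d_j-\pi^Td)^2\le d^T\nabla^2S(t)d\le20p\max_jd_j^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $u_j=(t_j-S)_+\le1$ and $U=\sum u_j^{p-1}\ge1$. Implicit differentiation gives
\[
\pi_j=u_j^{p-1}/U,\qquad d^T\nabla^2S\,d=\frac{p-1}U\sum_ju_j^{p-2}(d_j-\pi^Td)^2 .
\]
Splitting the sum at $u_j=1/2$ shows that $\sum u_j^{p-2}\le5$. This proves \eqref{var}. The other statements follow from the definition.
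\end{proof}

\subsection{One block}

The parameters are $\ell\ge7$, $0<\theta\le1$, $b\ge m$, $1\le G\le m$ and $w$. We put
\[
D=be^{2(1-\theta)(\ell-5)},\qquad \alpha=\frac1{w\ell^2\sqrt m},\qquad \rho=\frac{(\ell+2)\sqrt N}\alpha,\qquad\langle x\rangle=\sqrt{\rho^2+\|x\|^2},
\]
and require
\begin{equation}\label{w}
w\ge\max\{8b,\ 4D/G\}.
\end{equation}
Note that $\rho\ge w\ell^2$ and $w\ge8G$.

Define three convex $C^2$ functions of one variable by
\begin{align*}
\varphi''(u)&=2(1-\theta)\min\{1,(u-4)_+,(\ell-u)_+\}\,\varphi'(u),&&\varphi(u)=bu\ \text{ for }u\le4,\\
Y''(u)&=\min\{1,(u-1)_+,(\ell+1-u)_+\},&&Y(u)=0\ \text{ for }u\le1,\\
\omega''(\xi)&=(1-|\xi/G-1|)_+,&&\omega(\xi)=0\ \text{ for }\xi\le0 .
\end{align*}
They have the following properties.
\begin{itemize}
\item $b\le\varphi'\le D$, and $\varphi'=D$ on $[\ell,\infty)$. Hence $\varphi(\ell+1)\ge D$.
\item $0\le Y'\le\ell$ and $Y(\ell+1)\le\ell^2/2$. On $[4,\ell]$ we have $Y''=1$ and $Y(u)\ge u/2$.
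\item $0\le\omega'\le G$. Also $\omega'\le G\omega''$ for $\xi\le G$, and $\omega'\ge G/2$ for $\xi\ge G$.
\end{itemize}

Let $y_1,\dots,y_m,z$ be the coordinates of $x\in R^n$ along $m+1$ orthonormal vectors. Put $u=\alpha z$ and $y_{m+1}=2w\ell u$. The block is
\begin{align}
q(x)&=S(-1-y_1,\dots,-m-y_m,\,-m-1-bu)+bu-\varphi(u)+\omega(\xi),\label{q}\\
\xi&=wY(u)+G\,S(-y_1/G,\dots,-y_{m+1}/G)-2G .\label{xi}
\end{align}
A \emph{confined} block has one more entry, $(\langle x\rangle-4\rho)/G$, in \eqref{xi}. In both cases $\xi$ is a convex function of $x$, and by Lemma \ref{smax},
\begin{equation}\label{inside}
\xi<G\ \Longrightarrow\ -y_j<4G-wY(u)\quad(1\le j\le m+1).
\end{equation}

\begin{lemma}\label{block}
(1) $\|\nabla q\|\le4G$, $\|\nabla^2q\|\le Cp$ and $-2\le q(0)\le0$.

(2) If $\|x\|\le\rho$, $y_1=\dots=y_m=w\ell^2$ and $u=\ell+1$, then $q(x)\le-m-D$.

(3) At every $x$ there is a vector $a$ with $\|a\|\le\alpha$ such that, for all $v$,
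\begin{equation}\label{surplus}
q''\ge2(a^Tv)q'+2\theta b\,(a^Tv)^2 .
\end{equation}
One can take $a=0$ if $\theta=1$, or if the block is confined and $\|x\|\ge5\rho$.
\end{lemma}

\begin{proof}
(1) Each entry of $S$ in \eqref{q} is $1$-Lipschitz in $x$, and each entry in \eqref{xi} is $1/G$-Lipschitz. Also $\|\nabla\xi\|\le w\ell\alpha+1\le2$ and $D\alpha\le G$. Hence $\|\nabla q\|\le1+G+2G$, and
\[
\|\nabla^2q\|\le20p+2D\alpha^2+4+G(w\alpha^2+20p/G+1/\rho)\le Cp .
\]
At $x=0$ we have $\xi<0$, so $q(0)\in[-2,-1]$.

(2) Here $\xi\le w\ell^2/2-w\ell^2<0$, and the last entry in \eqref{q} is the largest. Thus $q\le-m-\varphi(\ell+1)$.

(3) The only term of \eqref{q} that can be nonconvex is $-\varphi(u)$. If $\theta=1$ or $u\notin(4,\ell)$, then $\varphi''=0$ and we take $a=0$. Otherwise there are two cases.

(3a) Let $\xi\ge G$. This always holds for a confined block when $\|x\|\ge5\rho$. Then
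\[
w\,\omega'(\xi)Y''(u)\ge wG/2\ge2D\ge\varphi''(u).
\]
So $\nabla^2q\succeq0$, and we take $a=0$.

(3b) Let $\xi<G$. By \eqref{inside} and \eqref{w}, for $j\le m$,
\[
-j-y_j<4G-4bu<-m-2-bu .
\]
Hence $q=-m-2-\varphi(u)+\omega(\xi)$ near $x$. Take $a=\nabla u$, and put $\zeta=a^Tv$. Since $\xi''\ge w\zeta^2$,
\[
q''-2\zeta q'\ge(2\varphi'-\varphi'')\zeta^2+\big[\omega''(\xi')^2-2\omega'\zeta\xi'+w\,\omega'\zeta^2\big].
\]
The bracket is nonnegative because $\omega'\le w\,\omega''$. Finally, $2\varphi'-\varphi''\ge2\theta\varphi'\ge2\theta b$.
\end{proof}

\subsection{Concealing the blocks}

Take $N$ blocks $q_1,\dots,q_N$ built on disjoint parts of one orthonormal system. Confined blocks will be used only when $N=1$. Put
\[
\tau=G^2,\qquad\delta=m+\tau+1,\qquad X=61\rho,\qquad q_0(x)=5G(\langle x\rangle-12\rho),
\]
and define
\begin{equation}\label{h}
h=\tau S\Big(\frac{q_0}\tau,\frac{q_1}\tau,\frac{q_2-\delta}\tau,\dots,\frac{q_N-(N-1)\delta}\tau\Big).
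\end{equation}
By Lemmas \ref{smax} and \ref{block}, $\|\nabla h\|\le5G$, $\|\nabla^2h\|\le Cp$ and $h(0)\le0$. Since $q_k(x)\le4G\|x\|$ for $k\ge1$, we have
\begin{equation}\label{radial}
h=q_0-\tau>0\quad\text{near every point with }\|x\|\ge X .
\end{equation}
Let $\bar x$ be the point in the span of the system whose coordinates in every block are those of Lemma \ref{block}(2). Then $\|\bar x\|^2=N(1+(\ell+1)^2)/\alpha^2\le\rho^2$.

\begin{lemma}\label{hide}
Let $T=N\lfloor(m-1)/2\rfloor$, $Q=N(m+1)$ and $n\ge Q+160X^2TQ$. Consider a randomized method that evaluates a $C^2$ function $F(h(x),\|x\|)$, with $F$ fixed, together with its gradient and Hessian. There is an orthonormal system for which, with probability at least $9/10$, the first $T$ query points all satisfy
\begin{equation}\label{high}
h(x)\ge-m-\tau-(N-1)\delta .
\end{equation}
\end{lemma}

\begin{proof}
Index the queries lexicographically by $(k,i)$, where $1\le k\le N$ and $1\le i\le(m-1)/2$. At query $(k,i)$, call the coordinates $y_{2i-1},\dots,y_m,z$ of block $k$, and all coordinates of later blocks, \emph{hidden}. Form $h_{k,i}$ from $h$ by deleting the later blocks and, in block $k$, deleting the entries with indices $2i+1,\dots,m+1$ in \eqref{q} and \eqref{xi} and setting $u=0$.

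Suppose that all hidden coordinates of $x$ have absolute value at most $1/4$. We claim that $h=h_{k,i}$ near $x$.

In block $k$ we have $Y(u)=bu-\varphi(u)=0$ near $x$. Entry $2i-1$ shows that the value of $S$ in \eqref{q} is at least $-2i-1/4$, whereas the deleted entries are at most $-2i-3/4$. So that term is unchanged, and $q_k(x)\ge-m$. If $\xi<0$, the term $\omega(\xi)$ vanishes near $x$ before and after the deletion. If $\xi\ge0$, the value of $S$ in \eqref{xi} is at least $2$ and the deleted entries are at most $1/4$, so again nothing changes.

Each later block has $\xi<0$ and a nonpositive value, while $h(x)\ge-m-\tau-(k-1)\delta>-k\delta$. Its entry in \eqref{h} can therefore be deleted. This proves the claim and \eqref{high} at $x$.

Now choose the orthonormal system uniformly at random and fix the random seed of the method. Run a simulation in which query $(k,i)$ is answered using $h_{k,i}$ if $\|x\|\le X$, and using \eqref{radial} otherwise. The simulated query depends only on vectors that are not hidden. Given these, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $n-Q$. If $\|x\|\le X$, its inner product with $x$ exceeds $1/4$ in absolute value with probability at most $16X^2/(n-Q)$.

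By a union bound, none of these events occurs with probability at least $9/10$. In that case the simulation and the real run coincide, and \eqref{high} holds. Averaging over the seed shows that some fixed system has the required property.
\end{proof}

\subsection{The lower bounds}

We take $x_0=0$ and count the output of a method as its last query. The quantities $K$ and $\Gamma$ are invariant under rescaling of $x$ and $f$. It is therefore enough to construct problems whose own parameters satisfy $K'\le K$ and $\Gamma'\le\Gamma$. In all the choices below, $p$ and $\ell$ are $O(\log K)$, and the dimension in Lemma \ref{hide} is polynomial in $K$.

\begin{theorem}
The lower bound in Theorem \ref{main}(a) holds.
\end{theorem}

\begin{proof}
Suppose first that $\Gamma\ge9$. Put
\[
\Gamma'=\min\{\Gamma,\ \log(\sqrt K/\log^4K)\},\qquad m=\lceil e^{\Gamma'}\sqrt K/\log^4K\rceil\ge e^{2\Gamma'} .
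\]
Use one confined block with
\[
\ell=\Gamma'-2,\qquad\theta=1/\Gamma',\qquad b=m,\qquad G=\sqrt D,\qquad w=8m .
\]
Then $me^{2\Gamma'-16}\le D\le me^{2\Gamma'}\le m^2$, so $G\le m$ and \eqref{w} holds.

For $\|x\|\le5\rho$ we have
\[
q_0(x)\le-30G\rho<-2-20G\rho-\tau\le q_1(x)-\tau .
\]
Hence $h=q_1-\tau$ near such points. Elsewhere both $q_0$ and $q_1$ have positive semidefinite Hessians, and so does $h$. Thus $h$ satisfies \eqref{conic} with $A=\alpha$. Moreover $h(\bar x)\le t_0$, where $t_0=-m-\tau-D$.

Choose a convex $C^2$ function $\Psi$ with $\Psi=0$ on $(-\infty,t_0]$, $\Psi'=1$ on $[t_0+D/2,\infty)$, and $\Psi''\le4/D$. Let $f=\Psi(h)$. From
\[
\nabla^2f=\Psi'\nabla^2h+\Psi''\nabla h\nabla h^T
\]
we see that $f$ satisfies \eqref{conic} with the same vectors $a$, and that $\|\nabla^2f\|\le Cp$. The point $\bar x$ minimizes $f$, so we can take $R=\rho$. Then $\alpha R=\Gamma'$.

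Every point satisfying \eqref{high} has $f-f_*\ge D/2$. With $\varepsilon=D/3$ and $K$ large,
\[
K'\le Cp\rho^2/D\le Cp(\Gamma')^6m^2e^{-2\Gamma'}\le K .
\]
Lemma \ref{hide} now gives $\mathcal N\ge cm\ge c\min\{e^\Gamma\sqrt K,K\}/\log^8K$.

If $\Gamma<9$, use the same construction with $\ell=7$, $\theta=1$ and $m=\lceil\sqrt K/\log^4K\rceil$. Then $f$ is convex, $K'\le Cpm^2\le K$, and again $\mathcal N\ge cm$.
\end{proof}

For the other two tasks we use $N\le\sqrt m$ blocks that are not confined, with
\begin{equation}\label{par}
G=\sqrt m,\qquad b=40m,\qquad w=1200m,\qquad\ell=7+\log N .
\end{equation}
Either $\theta=1/2$, or $\theta=N=1$. In both cases $40Nm\le D\le300Nm$, so \eqref{w} holds and $G\rho\ge4D$. We have $\tau=m$ and $\delta=2m+1$. Inequality \eqref{high} implies $h(x)\ge-3Nm$, whereas $h(\bar x)\le-D$.

\begin{lemma}\label{many}
Under \eqref{par}, the following statements hold.

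(1) At every $x$ there is a vector $a$ with $\|a\|\le\alpha$ such that $h''\ge2(a^Tv)h'+\tau(a^Tv)^2$ for all $v$. If $\theta=1$, then $h$ is convex.

(2) If $h(x)\ge-3Nm$, then $\|\nabla h(x)\|\ge cm\alpha/\ell$.

(3) For $\mu=\tau/(10X^2)$, the function $f=h+\mu\|x\|^2$ satisfies \eqref{sqc}, and it satisfies \eqref{conic} with $A=\alpha$.
\end{lemma}

\begin{proof}
(1) Let $\pi$ be the gradient of $S$ in \eqref{h}. Let $a_k$ be the vector in \eqref{surplus} for $q_k$, let $a_0=0$, and put $\zeta_k=a_k^Tv$. Since $2\theta b\ge2\tau$, inequalities \eqref{var} and \eqref{surplus} give
\[
h''\ge\sum_k\pi_k\Big(2\zeta_kq_k'+2\tau\zeta_k^2+\frac{(q_k'-h')^2}\tau\Big)\ge\sum_k\pi_k(2\zeta_kh'+\tau\zeta_k^2).
\]
Take $a=\sum\pi_ka_k$ and apply Jensen's inequality. If $\theta=1$, all $a_k$ vanish.

(2) By \eqref{radial} we may assume $\|x\|\le X$. In one block, let $v$ be the direction that increases $u$ by $1$ and each $y_j$ by $2w\ell$. Its norm is at most $2/\alpha$. From \eqref{q} and \eqref{xi},
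\[
-q'\ge\varphi'(u)+w\ell\,\omega'(\xi).
\]
The right side is at least $D$ if $\xi\ge G$ or $u\ge\ell$. Otherwise \eqref{inside} gives $q\le4G+G^2\le5m$, while
\[
q\ge-m-2-\varphi(u)\ge-5m-\ell\varphi'(u).
\]
Thus in all cases
\begin{equation}\label{slope}
-q'\ge\min\{D,\ (m+|q|)/(2\ell)\}.
\end{equation}

An active block in \eqref{h} has $q_k-(k-1)\delta\in(h,h+\tau]$. The values $q_k$ of distinct active blocks therefore differ by more than $m$, and the sum of $(m+|q_k|)^{-2}$ over them is at most $4/m^2$. Divide the direction of each active block by the right side of \eqref{slope}, and add the resulting orthogonal vectors. We obtain a vector $v_1$ with $\|v_1\|\le C\ell/(m\alpha)$ along which every active block has derivative at most $-1$. If $q_0$ is not active, then $\nabla h^Tv_1\le-1$, which proves (2).

Suppose that $q_0$ is active. Then $q_0(x)>-3Nm\ge-G\rho$ and $q_0(\bar x)\le-50G\rho$. By convexity, its derivative along $\bar x-x$ is at most $-49G\rho$. Every active block has $q_k(x)>-3Nm>q_k(\bar x)$, so its derivative along $\bar x-x$ is negative by Lemma \ref{basic}. Hence $\nabla h^Tv_2\le-1$ for
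\[
v_2=v_1+\frac{1+5G\|v_1\|}{49G\rho}(\bar x-x).
\]
Since $\|\bar x-x\|\le62\rho$, we have $\|v_2\|\le C\ell/(m\alpha)$, and (2) follows.

(3) Outside the ball $\|x\|\le X$ we have $\nabla^2h\succeq0$ by \eqref{radial}. Inside it, for a unit vector $v$ and $\zeta=a^Tv$, part (1) gives
\[
f''-2\zeta f'\ge\tau\zeta^2-4\mu X|\zeta|+2\mu\ge0 .
\]
So $f$ satisfies \eqref{conic}, and in particular it is quasiconvex.

Since $f$ is coercive, it suffices to prove \eqref{sqc} when $f(y)=f(x)$: otherwise move $y$ farther along the ray from $x$ until equality holds. Let $d=\|y-x\|>0$, $v=(y-x)/d$, $o=(x+y)/2$, and
\[
\psi(t)=f(o+tv)-\mu t^2/2,\qquad|t|\le d/2 .
\]
We show that $\psi''(t)>0$ whenever $\psi'(t)=0$. This is clear if $o+tv$ lies outside the ball, so suppose that it lies inside.

We first check that $|t|\le X$. This is immediate if $x$ and $y$ both lie in the ball. If one lies outside, then $\|x\|=\|y\|$, because $f$ is quasiconvex and is a strictly increasing function of the norm outside the ball. In that case $o\perp v$, and $|t|\le\|o+tv\|\le X$.

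The equation $\psi'(t)=0$ now gives $|h'|\le3\mu X$. Part (1) implies $h''\ge-(h')^2/\tau$, so
\[
\psi''(t)\ge\mu-9\mu^2X^2/\tau>0 .
\]
Thus $\psi$ has no interior maximum. Its endpoint values are equal, so $\psi'(-d/2)\le0$. This is \eqref{sqc}.
\end{proof}

\begin{theorem}
The lower bounds in Theorem \ref{main}(b) and (c) hold.
\end{theorem}

\begin{proof}
If $\Gamma\ge\log^2K$, take $N=\lfloor\Gamma^2/\log^4K\rfloor$ and $\theta=1/2$. Otherwise take $N=\theta=1$, so that the functions below are convex. By \eqref{radial}, their minimizers lie within $R=X$ of the origin. In the first case, for large $K$,
\[
\Gamma'=\alpha X=61(\ell+2)\sqrt N\le\Gamma .
\]
In both cases $N\ge c(1+\Gamma)^2/\log^4K$.

(b) Let $f=h$ and $m=\lfloor K^{1/2}N^{-1/4}/\log^4K\rfloor$. The condition $\Gamma\le K^{1/9}$ ensures $N\le\sqrt m$. Let $\varepsilon$ be half the bound in Lemma \ref{many}(2). Then no point satisfying \eqref{high} solves the task, and
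\[
K'\le CpX/\varepsilon\le Cp\ell^6\sqrt N\,m^2\le K .
\]
Lemma \ref{hide} gives $\mathcal N\ge cNm\ge c(1+\Gamma)^{3/2}\sqrt K/\log^7K$.

(c) Let $f$ and $\mu$ be as in Lemma \ref{many}(3), with $m=\lfloor(K/N)^{1/2}/\log^4K\rfloor$. The condition $\Gamma\le K^{1/10}$ ensures $N\le\sqrt m$, and
\[
K'\le Cp/\mu\le Cp\ell^6Nm^2\le K .
\]
We have $f(0)\le0$ and $f_*\le-D+\mu\rho^2\le-39Nm$. A point satisfying \eqref{high} has $f(x)\ge-3Nm$, and hence $f(x)-f_*>\frac12(f(0)-f_*)$. Lemma \ref{hide} gives $\mathcal N\ge cNm\ge c(1+\Gamma)\sqrt K/\log^6K$.
\end{proof}

This completes the proof of Theorem \ref{main}.

\section{Conclusions}

We have determined, up to logarithmic factors, the dimension-free cost of minimizing smooth functions that are described to second order by semidefinite conic models with bounded horizon vectors. The cost is $\min\{e^{AR}\sqrt K,K\}$ for every value of the horizon bound. For small gradients, and under strong quasiconvexity, the exponential factor is replaced by $(1+AR)^{3/2}$ and $1+AR$ in the ranges of Theorem \ref{main}.

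Several limits should be kept in mind. Parts (b) and (c) are proved sharp only in those ranges, and the powers of $\log K$ in the upper and lower bounds do not match. The lower bounds apply to the conic methods of \cite{DS,ZND}, but the upper bounds concern the methods of Section 3, which never form $a$ or $B$. We have not tuned their constants or tested them numerically. It remains open whether a quasi-Newton conic method that estimates the horizon vector, without knowing $A$ or $R$, can attain the same rates.

\begin{thebibliography}{99}
\bibitem{CGT} A. R. Conn, N. I. M. Gould, Ph. L. Toint, Trust-Region Methods, SIAM, 2000.
\bibitem{Dav} W. C. Davidon, Conic approximations and collinear scalings for optimizers, SIAM J. Numer. Anal. 17 (1980) 268--281.
\bibitem{Sor} D. C. Sorensen, The Q-superlinear convergence of a collinear scaling algorithm for unconstrained optimization, SIAM J. Numer. Anal. 17 (1980) 84--114.
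\bibitem{DS} S. Di, W. Sun, A trust region method for conic model to solve unconstrained optimization, Optim. Methods Softw. 6 (1996) 237--263.
\bibitem{Ni} Q. Ni, Optimality conditions for trust-region subproblems involving a conic model, SIAM J. Optim. 15 (2005) 826--837.
\bibitem{ZND} H. Zhu, Q. Ni, C. Dang, A new alternating direction trust region method based on conic model for solving unconstrained optimization, arXiv:1812.01935, 2018.
\bibitem{NY} A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{Nes83} Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl. 27 (1983) 372--376.
\bibitem{LMV} F. Lara, R. T. Marcavillaca, P. T. Vuong, Characterizations, dynamical systems and gradient methods for strongly quasiconvex functions, arXiv:2410.03534, 2024.
\bibitem{Nes84} Yu. Nesterov, Minimization methods for nonsmooth convex and quasiconvex functions, Matekon 29 (1984) 519--531.
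\bibitem{HSS} O. Hinder, A. Sidford, N. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, Conference on Learning Theory, 2020.
\bibitem{HADR} J. Hermant, J.-F. Aujol, C. Dossal, A. Rondepierre, Study of the behaviour of Nesterov accelerated gradient in a non convex setting: the strongly quasar convex case, arXiv:2405.19809, 2024.
\bibitem{MR} D. Mart\'inez-Rubio, Global Riemannian acceleration in hyperbolic and spherical spaces, Algorithmic Learning Theory, 2022.
\bibitem{SS} M. V. Solodov, B. F. Svaiter, A hybrid projection-proximal point algorithm, J. Convex Anal. 6 (1999) 59--70.
\bibitem{Ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian, Acceleration with a ball optimization oracle, Advances in Neural Information Processing Systems 33, 2020.
\bibitem{GN} C. Guzm\'an, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015) 1--14.
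\bibitem{WS} B. Woodworth, N. Srebro, Lower bound for randomized first order convex optimization, arXiv:1709.03594, 2017.
\end{thebibliography}

\end{document}
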